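# When Does Gradient Descent Need Langevin Updates? A Characterization for Bayes-Optimal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Gradient Descent (LGD) is Bayes optimal for regression once its regularizer is tuned to the task prior. Plain gradient descent with that regularizer finds only the posterior mode, but it is free to use a different regularizer. We determine when this freedom makes the Langevin noise unnecessary. We consider linear regression with $n\asymp d$ examples per task, any input distribution on the unit ball with second moment matrix $O(1/d)$, and all smooth, strongly log-concave priors. The worst-case excess risk of the best regularizer is polynomially equivalent, up to an additive $O(1/d)$, to the single number $\chi=d\,\mathbb E(x\cdot x')^4$, where $x,x'$ are independent inputs. Thus a tuned regularizer is asymptotically Bayes optimal for every such prior if and only if the expected number of training inputs correlated with a test input tends to zero. In that case an explicit convex regularizer suffices. Otherwise there is a prior on which every regularizer, convex or not, loses to LGD by a constant.

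## 1 Introduction

Many approaches to learning to learn use past tasks to select a regularizer, and then solve each new task by minimizing the regularized training loss (Rajeswaran et al., 2019; Balcan et al., 2022, 2023). Their guarantees compare the selected regularizer with the best one in a family. They leave open whether any regularizer is as good as the best learning algorithm.

Goyal et al. (2026) raise this concern and propose LGD, which adds Gaussian noise to each gradient step and averages the predictions of the iterates. When the regularizer is the negative log-prior, LGD converges to the posterior mean and gradient descent converges to the posterior mode. On this basis they argue that gradient descent need not be Bayes optimal even after tuning.

Comparing the mean with the mode does not settle the matter, because a tuned regularizer need not be the negative log-prior. For each fixed input matrix $X$, some regularizer produces the posterior mean exactly (Gribonval and Machart, 2013). It depends on $X$, whereas meta learning requires one regularizer for all tasks. We therefore ask for which input distributions a single regularizer can replace posterior sampling.

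We answer this for linear regression in the proportional regime. Let $\mathrm{Gap}$ be the excess risk of the best regularizer over the Bayes risk, in the worst case over priors. We prove that

$$c\,\chi^{100}-\frac1d\;\le\;\mathrm{Gap}\;\le\;C\chi^{c}+\frac Cd,\qquad \chi=d\,\mathbb E(x\cdot x')^4 .$$

The two cases are separated by the following behavior. A regularized learner has no reason to move after an example that it already predicts exactly. A Bayesian learner does move if its predictive distribution is skewed. We show that log-concave priors can produce such skew at typical inputs exactly when $\chi$ does not vanish.

Section 2 gives background, and Section 3 states the setting and the main theorem. Section 4 constructs the regularizer and proves the upper bound. Section 5 proves the lower bound, and Section 6 gives examples.

### 1.1 Summary of Contributions and Technical Novelty

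1. **A necessary and sufficient condition.** Theorem 3.1 and Corollary 3.2 characterize the input distributions for which tuning a regularizer matches LGD. We assume no independence between coordinates and no symmetry, for either the inputs or the prior.

2. **A nearly Bayes-optimal regularizer.** Theorem 4.2 shows that the average over $X$ of the exact regularizers works whenever $\chi$ is small. It has the same strong convexity and smoothness bounds as the negative log-prior. The proof uses no formula for the Bayes risk. Its main step is a rank argument, which shows that the relevant log-concave measures respond like Gaussians to a typical new input. For concentrated inputs, Theorem 4.5 improves the rate to $O(\log d/d)$.

3. **A separation from all regularizers.** Theorem 5.1 shows that the advantage of LGD survives arbitrary tuning whenever $\chi$ is bounded below. It covers nonconvex and nonseparable regularizers chosen with full knowledge of the prior. The proof converts the response to a single example into a constant risk gap, by exchanging a small fraction of the training set.

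### 1.2 Related Work

The closest results concern optimal M-estimation. Bean et al. (2013) derive optimal losses for Gaussian inputs. Advani and Ganguli (2016) use statistical mechanics and message passing to argue that a smoothed regularizer attains the Bayes risk for log-concave product priors. Celentano and Montanari (2022) rigorously determine the limits of symmetric convex regularizers for Gaussian inputs. Tan et al. (2026) treat right-rotationally invariant designs. Celentano et al. (2023) and Sáenz and Sur (2026) describe posteriors in the proportional regime under product priors. These analyses rely on a reduction to scalar problems, which our setting lacks. We know of no earlier condition on the inputs that is both necessary and sufficient.

The exact regularizer is due to Gribonval (2011) and Gribonval and Machart (2013). Its convexity and variational properties are discussed by Darbon and Langlois (2021) and Liang et al. (2026). Liu (2026) asks whether one regularizer can be exact for denoising at two noise levels. Replacing a random free energy correction by its expectation is also the idea behind the generalized TAP approach of Subag (2018).

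Our upper bound combines leave-one-out analysis (El Karoui et al., 2013), stability (Bousquet and Elisseeff, 2002) and row replacement (Korada and Montanari, 2011). Lemma 4.3 iterates the Poincaré inequality, as in the construction of higher-order Stein kernels (Fathi, 2021). It is related to the central limit theorem for convex sets (Klartag, 2007), but its directions need not be uniformly distributed. Our lower bound starts from the monotonicity of minimizers (Rockafellar, 1966). Cheng and Barber (2026) also constrain nearly optimal estimators through their training error.

## 2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

**Theorem 2.1** (Brascamp and Lieb, 1976; the Cramér–Rao bound). *Let $Q\propto e^{-F}$, where $F\in C^2$ and $0\prec B_1\preceq\nabla^2F\preceq B_2$ for constant matrices $B_1,B_2$. Then*

$$\operatorname{Var}_Qf\le\mathbb E_Q[\nabla f^\top B_1^{-1}\nabla f],\qquad B_2^{-1}\preceq\operatorname{Cov}(Q)\preceq B_1^{-1}.$$

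We call the first bound the Poincaré inequality. Applying the covariance bound to the exponential tilts of $Q$ gives

$$\mathbb E_Q\,e^{h\cdot(w-\mathbb E_Qw)}\le e^{h^\top B_1^{-1}h/2}.\tag{1}$$

We also use integration by parts in the form $\mathbb E_Q[f\nabla F]=\mathbb E_Q\nabla f$.

**Theorem 2.2** (Matrix Chernoff bound; Tropp, 2012). *If $A=\sum_jx_jx_j^\top$ for independent vectors $x_j$ in the unit ball of $\mathbb R^d$, then $\mathbb E\operatorname{tr}e^A\le d\exp((e-1)\|\mathbb EA\|)$.*

## 3 Problem Setting and Notation

A task is generated by drawing $w^*\sim\pi$ and then examples $z_i=(x_i,y_i)$ with $y_i=x_i\cdot w^*+\zeta_i$. The variables $w^*$, $x_i\sim P$ and $\zeta_i\sim\mathcal N(0,1)$ are independent. The first $j$ examples form $D_j$, and the training set is $D_n=(X,y)$. We write $m(D)$ for the posterior mean given $D$, and $m_j=m(D_j)$.

Fix $L\ge2$. The positive constants $c,C$ depend only on $L$ and may change between occurrences.

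**Assumption 1.** $P$ is supported on the unit ball of $\mathbb R^d$, $\Gamma:=\mathbb Exx^\top\preceq(L/d)I$, and $d/L\le n\le Ld$.

**Assumption 2.** $\pi\propto e^{-V}$, where $V\in C^2$ and $L^{-1}I\preceq\nabla^2V\preceq LI$.

This scaling keeps the signal-to-noise ratio bounded. Under Assumption 2, LGD with regularizer $V$ approximates $m_n$ to any accuracy (Goyal et al., 2026, Section 4).

The squared prediction error of a rule $\hat w=\hat w(D_n)$ exceeds the Bayes risk by

$$\mathcal E_\pi(\hat w)=\mathbb E\,|\Gamma^{1/2}(\hat w-m_n)|^2 .$$

We call a measurable rule *regularized* if there is a function $R:\mathbb R^d\to(-\infty,\infty]$, not identically infinite, such that almost surely

$$\hat w\in\arg\min_w\ \tfrac12|y-Xw|^2+R(w).$$

The function $R$ may depend on $\pi$, $P$ and $n$. It may therefore be the result of any tuning procedure run on any number of independent tasks. Define

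$$\mathrm{Gap}(P,n)=\sup_\pi\ \inf_{\hat w\text{ regularized}}\mathcal E_\pi(\hat w),\qquad\chi(P)=d\,\mathbb E(x\cdot x')^4,$$

where $\pi$ ranges over Assumption 2 and $x,x'\sim P$ are independent.

**Theorem 3.1.** *Under Assumption 1,*

$$c\,\chi^{100}-\frac1d\le\mathrm{Gap}(P,n)\le C\chi^c+\frac Cd .$$

The two bounds are Theorems 4.2 and 5.1.

**Corollary 3.2.** *For a sequence of problems satisfying Assumption 1 with $d\to\infty$, the following are equivalent:*

1. *$\mathrm{Gap}(P,n)\to0$.*
2. *$\chi(P)\to0$.*
3. *$n\Pr(|x\cdot x'|\ge\epsilon)\to0$ for every $\epsilon>0$.*

*Proof.* Theorem 3.1 gives the first equivalence. Since $\mathbb E(x\cdot x')^2\le L/d$, the second follows from

$$\epsilon^4d\Pr(|x\cdot x'|\ge\epsilon)\le\chi\le L\epsilon^2+d\Pr(|x\cdot x'|\ge\epsilon).\tag{2}$$

∎

We record two more facts. First, $\chi\le L$. Second, for every matrix $N$,

$$\mathbb E(x^\top Nx')^4=\big\langle\mathbb Ex^{\otimes4},\,N^{\otimes4}\,\mathbb Ex^{\otimes4}\big\rangle\le\|N\|^4\chi/d.\tag{3}$$

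## 4 Gradient Descent with an Averaged Regularizer

For $A\succeq0$, consider the probability measures proportional to $\exp(h\cdot w-\frac12w^\top Aw-V(w))$, indexed by $h\in\mathbb R^d$. Let $\Lambda_A(h)$ be the logarithm of the normalizing constant. By Theorem 2.1,

$$(A+LI)^{-1}\preceq\nabla^2\Lambda_A\preceq(A+L^{-1}I)^{-1}.\tag{4}$$

Hence each $m\in\mathbb R^d$ is the mean of exactly one of these measures. We denote it by $Q_{A,m}$, its covariance by $\Sigma$, and put $u=w-m$. Its parameter $h$ is smooth in $(A,m)$ by the implicit function theorem. With $\Lambda_A^*$ the convex conjugate, define

$$R_A(m)=\Lambda_A^*(m)-\tfrac12m^\top Am,\qquad\bar R=\mathbb E_X\,R_{X^\top X}.$$

**Lemma 4.1.** *Let $Q=Q_{A,m}$ and $|x|\le1$.*

- *(a) $\nabla R_A(m)=h-Am=\mathbb E_Q\nabla V$, and $L^{-1}I\preceq\nabla^2R_A(m)=\Sigma^{-1}-A\preceq LI$.*
- *(b) The posterior mean minimizes $\frac12|y-Xw|^2+R_{X^\top X}(w)$.*
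- *(c) $0\le R_{A+xx^\top}-R_A\le L/2$.*
- *(d) For any number of rows, the map $X\mapsto\nabla R_{X^\top X}(m)$ is $2L^2$-Lipschitz in Frobenius norm. In particular, $|\nabla R_{A+xx^\top}(m)-\nabla R_A(m)|\le2L^2$.*

*Proof.* Part (a) follows from convex duality, (4) and integration by parts. For (b), the objective equals $\Lambda^*_{X^\top X}(w)-w\cdot X^\top y$ up to a constant. For (c), the envelope theorem shows that $\partial_sR_{A+sxx^\top}(m)$ is half the variance of $x\cdot w$ under $Q_{A+sxx^\top,m}$.

For (d), move $X$ with velocity $\dot X$ while holding $m$ fixed. The derivative $\sigma$ of the log-density of $Q$ is an affine function minus $\frac12u^\top\dot Au$. Since the mass and mean are fixed, $\sigma$ is orthogonal to all affine functions in $L^2(Q)$. With $N=(A+L^{-1}I)^{-1}$, Theorem 2.1 gives

$$\mathbb E_Q\sigma^2\le\tfrac14\operatorname{Var}_Q(u^\top\dot Au)\le|N^{1/2}\dot AN^{1/2}|^2\le4L|\dot X|^2 .$$

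The last step uses $\dot A=X^\top\dot X+\dot X^\top X$ and $\|XN^{1/2}\|\le1$. By (a), the derivative of $\nabla R_A(m)$ is $\mathbb E_Q[\sigma\nabla V]$. For a unit vector $v$ we have $\operatorname{Var}_Q(v\cdot\nabla V)\le L^3$, so Cauchy–Schwarz proves the Lipschitz bound. For the final claim, change a zero row into $x$. ∎

Thus $\bar R$ satisfies the Hessian bounds assumed for $V$. The proposed learner is plain gradient descent:

$$w_{(k+1)}=w_{(k)}-\eta\big(X^\top(Xw_{(k)}-y)+\nabla\bar R(w_{(k)})\big).$$

With $\eta=1/(L+\|X\|^2)$, it converges linearly to the minimizer $\bar w$ of $\frac12|y-Xw|^2+\bar R(w)$. By Theorem 2.2, $O(\log d\,\log(1/\epsilon))$ steps shrink the distance to $\bar w$ by a factor $\epsilon$ with high probability.

Strong convexity and Lemma 4.1(d) give the preliminary bound

$$|\bar w-m_n|\le L\,|\nabla R_{X^\top X}(m_n)-\nabla\bar R(m_n)|\le C\sqrt n .\tag{5}$$

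The bound $C\sqrt n$ also holds if one example is deleted and $\bar R$ is left unchanged.

**Theorem 4.2.** *Under Assumptions 1 and 2, $\mathcal E_\pi(\bar w)\le C\chi^c+C/d$.*

### 4.1 Linear Response to a Typical Input

For $Q=Q_{A,m}$, and smooth $f$ whose derivatives grow at most exponentially, put

$$\mathsf S(f)=\Sigma^{-1}\mathbb E_Q[uf]-\mathbb E_Q\nabla f .$$

This vanishes when $Q$ is Gaussian. In general it is a bounded linear function of $\nabla^2f$ with rank at most $d$. It is therefore small for most members of a family whose Hessians are spread over many more than $d$ directions. Let $\mathcal H=L^2(Q;\mathbb R^{d\times d})$.

**Lemma 4.3.** *Let $f$ be a random function with $\mathbb E\|\nabla^2f\|_{\mathcal H}^2<\infty$, and let $\tilde f$ be an independent copy. Then*

$$\mathbb E|\mathsf S(f)|^2\le L^5\big(d\,\mathbb E\langle\nabla^2f,\nabla^2\tilde f\rangle_{\mathcal H}^2\big)^{1/2}.$$

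*Proof.* Let $f^\perp=f-\mathbb E_Qf-u\cdot\mathbb E_Q\nabla f$ and $H=\nabla^2R_A(m)$. Both $f^\perp$ and its gradient have mean zero. Two applications of the Poincaré inequality give $\|f^\perp\|_{L^2(Q)}\le L\|\nabla^2f\|_{\mathcal H}$. Integration by parts gives $\mathbb E_Q[(Au+\nabla V)f^\perp]=0$, so

$$\mathsf S(f)=(A+H)\,\mathbb E_Q[uf^\perp]=\mathbb E_Q[(Hu-\nabla V)f^\perp].$$

The map $Hu-\nabla V$ is $L$-Lipschitz, so its variance in each unit direction is at most $L^3$. Hence $\mathsf S(f)=\mathsf T\nabla^2f$ for a linear map $\mathsf T:\mathcal H\to\mathbb R^d$ of norm at most $L^{5/2}$. Since $\mathsf T$ has rank at most $d$, we have $\|\mathsf T^*\mathsf T\|_{\rm HS}\le L^5\sqrt d$.

Let $\mathsf K=\mathbb E[\nabla^2f\otimes\nabla^2f]$. Then $\mathbb E|\mathsf S(f)|^2=\operatorname{tr}(\mathsf T^*\mathsf T\mathsf K)$ and $\|\mathsf K\|_{\rm HS}^2=\mathbb E\langle\nabla^2f,\nabla^2\tilde f\rangle_{\mathcal H}^2$. Cauchy–Schwarz completes the proof. ∎

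Let $L_1=L+L^4+1$, and let $N_T(A)$ be the number of eigenvalues of $A$ above $T$.

**Lemma 4.4.** *Fix $A\succeq0$, $m$, $T\ge1$, $s\in\{0,1\}$, and a matrix $M$ with $\|M\|\le L$. Let $(x,x',\rho)$ have any joint law such that $x\sim P$, $x'\sim P$ and $|\rho|\le\sqrt T$. Put $v=\rho Mx$ and*

$$\mathrm{err}=\nabla R_{A+sx'x'^\top}(m+v)-\nabla R_A(m)-\nabla^2R_A(m)v .$$

*Then*

$$\mathbb E|\mathrm{err}|\le e^{CT}\chi^{1/4}+C\sqrt T\Big(\Pr(|A^{1/2}Mx|^2>L_1)+\sqrt{N_T(A)/d}\Big).$$

*Proof.* Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue at most $T$. Replace $v$ by $\Pi v$, and set $\rho=0$ when $|A^{1/2}Mx|^2>L_1$. The vector $\mathrm{err}$ is $L$-Lipschitz in $v$, and $\mathbb E|(I-\Pi)Mx|^2\le L^3N_T(A)/d$. These changes therefore cost at most the second term in the bound. We may now assume that $v=\rho\Pi Mx$ and $v^\top\Sigma^{-1}v\le CT$.

Write $Q=Q_{A,m}$, $H=\nabla^2R_A(m)$ and $A^+=A+sx'x'^\top$, and let

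$$f=\exp\Big(u\cdot\Sigma^{-1}v-\frac s2\big(x'\cdot(u-v)\big)^2\Big).$$

The measure proportional to $fQ$ belongs to the family associated with $A^+$, with parameter $\nabla R_A(m)+Hv+A^+(m+v)$. Write its mean as $m+v+\varepsilon$. Lemma 4.1(a) and the definition of $\mathsf S$ give

$$\nabla R_{A^+}(m+v+\varepsilon)=\nabla R_A(m)+Hv-A^+\varepsilon,\qquad\frac{\mathsf S(f)}{\mathbb E_Qf}=(A^++H)\varepsilon .$$

Since $A^++H\succeq L^{-1}I$, it follows that

$$|\mathrm{err}|\le|A^+\varepsilon|+L|\varepsilon|\le C\,|\mathsf S(f)|/\mathbb E_Qf .$$

Jensen's inequality gives $\mathbb E_Qf\ge e^{-CT}$.

Put $a=\Sigma^{-1}\Pi Mx$, and note that $\|\Sigma^{-1}\Pi M\|\le L(T+L)$. The Hessian of $f$ is a combination of the four outer products of $a$ and $x'$, with coefficients at most $CTe^{u\cdot\Sigma^{-1}v}$ in absolute value. By (4), $(A+L^{-1}I)^{-1}\preceq L^2\Sigma$. So (1) bounds the $L^2(Q)$ norm of each coefficient by $e^{CT}$. Therefore

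$$|\langle\nabla^2f,\nabla^2\tilde f\rangle_{\mathcal H}|\le e^{CT}\max_{b\in\{a,x'\},\ \tilde b\in\{\tilde a,\tilde x'\}}(b\cdot\tilde b)^2 .$$

By (3), the second moment of the right side is at most $e^{CT}\chi/d$. Lemma 4.3 now gives $\mathbb E|\mathsf S(f)|\le e^{CT}\chi^{1/4}$. ∎

### 4.2 Proof of Theorem 4.2

Let $G=\mathbb E|\bar w-m_n|^2$, so that $\mathcal E_\pi(\bar w)\le LG/d$. If $\chi=0$, then $x=0$ almost surely and there is nothing to prove. By (5), we may also assume that $\chi$ is below a small constant. Let $x_1',\dots,x_n'$ be new independent inputs, and let $T\ge1$.

**Step 1: deleting an example.** Fix $i$ and put $A_i=\sum_{j\ne i}x_jx_j^\top$. We treat two rules together:

- $\hat w=m_n$, with $R^-=R_{A_i}$ and $R^+=R_{A_i+x_ix_i^\top}$;
- $\hat w=\bar w$, with $R^-=R^+=\bar R$.

In both cases $\hat w$ minimizes the full loss plus $R^+$. Let $\hat w^-$ minimize the loss without example $i$ plus $R^-$. We write $m^-$ and $\bar w^-$ for its two instances. Define

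$$M=\big(A_i+\nabla^2R^-(\hat w^-)\big)^{-1},\qquad\rho_0=\frac{y_i-x_i\cdot\hat w^-}{1+x_i^\top Mx_i}.$$

Let $\rho$ be $\rho_0$ clipped to $[-\sqrt T,\sqrt T]$, and put $v=\rho Mx_i$. The pair $(M,\hat w^-)$ is independent of $x_i$ and of all the new inputs.

We will apply Lemma 4.4 with $m=\hat w^-$ and $x=x_i$, conditionally on $A$ and on the examples other than $i$. Each matrix $A$ that we use is a sum of at most $n$ independent outer products. It splits as $A^{\rm old}+A^{\rm new}$, where $A^{\rm old}\preceq A_i$ and $A^{\rm new}$ involves only new inputs.

Let $b=Mx_i$. Since $A_i\preceq M^{-1}$, we have $b^\top A^{\rm old}b\le L$. Given $b$, the sum $b^\top A^{\rm new}b$ has mean at most $L^4$. By (3), its conditional variance has expectation at most $C\chi$. Chebyshev's inequality gives $\Pr(b^\top Ab>L_1)\le C\chi$. Theorem 2.2 gives $\mathbb EN_T(A)\le Cde^{-T}$. So each application of Lemma 4.4 has expected error at most

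$$\delta:=e^{CT}\chi^{1/4}+Ce^{-T/4}.$$

**Step 2: the effect of clipping.** By (1), $y_i-x_i\cdot m^-$ is sub-Gaussian with variance proxy $L+1$. Put $g=x_i\cdot(m^--\bar w^-)$. Then

$$\mathbb Eg^2\le(L/d)\,\mathbb E|m^--\bar w^-|^2,$$

and (5) bounds the right side by $C$. Strong convexity gives $|\hat w-\hat w^-|\le L(|y_i-x_i\cdot\hat w^-|+2L^2)$. Thus $\mathbb E|\hat w-\hat w^-|^2\le C$ for both rules, which improves the last display to $\mathbb Eg^2\le C(G+1)/d$. Using $(|g|-\sqrt T/2)_+\le g^2/\sqrt T$, we obtain for both rules

$$\mathbb E|\rho-\rho_0|\le\delta':=Ce^{-cT}+\frac{C(G+1)}{d\sqrt T}.$$

**Step 3: restoring the example.** At $\hat w^-+v$, the gradient of the full objective is

$$(1+x_i^\top Mx_i)(\rho-\rho_0)x_i+\Big[\nabla R^+(\hat w^-+v)-\nabla R^-(\hat w^-)-\nabla^2R^-(\hat w^-)v\Big].$$

For $m_n$, the bracket is the error in Lemma 4.4 with $A=A_i$, $x'=x_i$ and $s=1$. For $\bar w$, it is the average over the new inputs of the error with $A=\sum_jx_j'x_j'^\top$ and $s=0$. By strong convexity,

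$$\mathbb E|\hat w-\hat w^--v|\le C(\delta+\delta').\tag{6}$$

**Step 4: replacing the inputs in the regularizer.** Define

$$B_i=\sum_{j<i}x_jx_j^\top+\sum_{j>i}x_j'x_j'^\top,\qquad\Delta_i=R_{B_i+x_ix_i^\top}-R_{B_i+x_i'x_i'^\top}.$$

By Lemma 4.1, $\Delta_i$ is bounded and $4L^2$-Lipschitz. Exchanging $x_i$ and $x_i'$ shows that $\mathbb E\Delta_i(\hat w^-)=0$.

For $t\in[0,1]$, apply Lemma 4.4 with $A=B_i$, $s=1$ and $t\rho$ in place of $\rho$, once with $x'=x_i$ and once with $x'=x_i'$. The two linear approximations coincide, so $\mathbb E|\nabla\Delta_i(\hat w^-+tv)|\le2\delta$. Integrating over $t$, and using $|v|\le L\sqrt T$ and (6), gives

$$|\mathbb E\Delta_i(\hat w)|\le C(\sqrt T\delta+\delta').$$

Let $\Delta=R_{X^\top X}-\bar R$. The sum of the $\Delta_i$ telescopes, and $\hat w$ is independent of the new inputs. Hence $\mathbb E\Delta(\hat w)=\sum_i\mathbb E\Delta_i(\hat w)$.

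**Step 5: conclusion.** Adding the strong convexity inequalities for the two objectives gives $|\bar w-m_n|^2\le L(\Delta(\bar w)-\Delta(m_n))$. Therefore

$$G\le Cd\big(e^{CT}\chi^{1/4}+e^{-cT}\big)+\frac{C(G+1)}{\sqrt T}.$$

Take $T=c'\log(1/\chi)$, with $c'$ small enough that $e^{CT}\le\chi^{-1/8}$. For small $\chi$, the coefficient of $G$ on the right is at most $1/2$. Since $G$ is finite by (5), we get $G\le Cd\chi^c+C$. ∎

### 4.3 A Faster Rate for Concentrated Inputs

The hypothesis below holds, for large enough $L$, when the inputs are uniform on the sphere or are a $1$-Lipschitz image of that distribution (Ledoux, 2001).

**Theorem 4.5.** *Suppose Assumptions 1 and 2 hold and $d\ge2$. Suppose also that $\Pr(|F(X)-\mathbb EF(X)|>t)\le2e^{-dt^2/L}$ for all $t>0$ and all $F$ that are $1$-Lipschitz in Frobenius norm. Then $\mathcal E_\pi(\bar w)\le C\log d/d$.*

*Proof.* Let $\Delta=R_{X^\top X}-\bar R$. For fixed $m$ and a unit vector $v$, Lemma 4.1(d) gives $\Pr(|v\cdot\nabla\Delta(m)|>t)\le2e^{-cdt^2}$. Let $\mathcal B$ be the ball of radius $d$ around the prior mean. Take a union bound over a $1$-net of $\mathcal B$ and a $\frac12$-net of the sphere, which give at most $(15d)^d$ pairs. Since $\nabla\Delta$ is $L$-Lipschitz,

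$$\mathbb E\sup_{m\in\mathcal B}|\nabla\Delta(m)|^2\le C\log d .$$

Moreover, $\Pr(m_n\notin\mathcal B)\le L/d$ by Markov's inequality, and $|\nabla\Delta|^2\le Cn$ everywhere. Now (5) gives $\mathbb E|\bar w-m_n|^2\le C\log d$. ∎

## 5 Lower Bounds for All Regularizers

**Theorem 5.1.** *Under Assumption 1, there is a prior with $\frac12I\preceq\nabla^2V\preceq\frac32I$ for which every regularized rule satisfies $\mathcal E_\pi(\hat w)\ge c\chi^{100}-1/d$.*

The proof studies how the Bayes prediction changes after a label that confirms it exactly:

$$U(D,x)=x\cdot m\big(D\cup\{(x,\,x\cdot m(D))\}\big)-x\cdot m(D).$$

### 5.1 Regularized Rules Cannot React to Confirmation

We first show that the posterior mean moves slowly in any given direction.

**Lemma 5.2.** *Under Assumptions 1 and 2, if $j\le n$ and $v$ is a function of $D_j$ with $|v|\le1$, then $\mathbb E(v\cdot(m_n-m_j))^2\le L^3(n-j)/d$.*

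*Proof.* Martingale increments are orthogonal, so it suffices to treat one step. Condition on $D_j$ and let $a(z)=v\cdot(m(D_j\cup\{z\})-m_j)$. Put $F(w)=\mathbb E_{x,\zeta}\,a(x,x\cdot w+\zeta)$. Differentiating the Gaussian density gives $\nabla F(w)=\mathbb E[a\zeta x\mid w^*=w]$, and so $|\nabla F(w)|^2\le(L/d)\,\mathbb E[a^2\mid w^*=w]$. The Poincaré inequality for the posterior yields

$$\mathbb Ea^2=\operatorname{Cov}(F(w^*),v\cdot w^*)\le\big(L^3\,\mathbb Ea^2/d\big)^{1/2}.$$

Hence $\mathbb Ea^2\le L^3/d$. ∎

**Proposition 5.3.** *Under Assumptions 1 and 2, there is $c_0=c_0(L)\in(0,1)$ with the following property. Let $\mu,p\in(0,1]$, $\gamma=\mu^4p^2$ and $k=\lfloor c_0\gamma^2n\rfloor$. Suppose that $k\ge1$ and that $\Pr(|U(D_{n-k},x)|\ge\mu)\ge p$ for an independent $x\sim P$. Then every regularized rule has $\mathcal E_\pi(\hat w)\ge c\gamma^4$.*

*Proof.* Write $\mathcal E=\mathcal E_\pi(\hat w)$, which we may assume is finite. Put $D^\circ=D_{n-k}$ and $m^\circ=m(D^\circ)$, and define

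$$W=\{(x,y):\ |U(D^\circ,x)|\ge\mu,\ \ |y-x\cdot m^\circ|\le\mu/8\}.$$

Given $(D^\circ,x)$, the residual $y-x\cdot m^\circ$ is a standard Gaussian plus an independent centered variable of variance at most $L$. By Jensen's inequality its density is at least $c$ on $[-1,1]$. A new example therefore lies in $W$ with probability at least $c\mu p$.

For $z=(x,y)$, let $t(z)=x\cdot m(D^\circ\cup\{z\})$. The derivative $\partial_yt$ is the updated posterior variance of $x\cdot w^*$, which lies in $[0,1]$ by Theorem 2.1. Thus $y-t(z)$ is $1$-Lipschitz in $y$, and

$$|y-t(z)|\ge7\mu/8\qquad\text{on }W.\tag{7}$$

**Exchanging examples.** For each $i>n-k$, draw another example $\tilde z_i$ from the same task. Let $I_i$ indicate that both $z_i$ and $\tilde z_i$ lie in $W$. Exchange $z_i$ with $\tilde z_i$ whenever $I_i=1$. This preserves the joint law, because the examples are i.i.d. given $(w^*,D^\circ)$ and each $I_i$ is symmetric in its pair.

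Let $\hat w'$ be the output on the exchanged training set, and put $\ell(z,w)=(y-x\cdot w)^2$. Adding the optimality inequalities for $\hat w$ and $\hat w'$ cancels the regularizer and the shared examples:

$$\sum_iI_i\big[\ell(z_i,\hat w)+\ell(\tilde z_i,\hat w')\big]\le\sum_iI_i\big[\ell(z_i,\hat w')+\ell(\tilde z_i,\hat w)\big].$$

Taking expectations and using the symmetry of the exchange gives

$$\mathbb E\sum_iI_i\,\ell(z_i,\hat w)\le\mathbb E\sum_iI_i\,\ell(\tilde z_i,\hat w).\tag{8}$$

**Comparison with the Bayes rule.** Let $\beta_i=\frac\mu2\operatorname{sign}(y_i-t(z_i))$. When $I_i=1$, the inequality $r^2\ge2\beta_ir-\beta_i^2$, the bound (7) and the definition of $W$ give

$$\ell(z_i,\hat w)\ge\tfrac58\mu^2-2\beta_i\big(x_i\cdot\hat w-t(z_i)\big),\qquad\ell(\tilde z_i,\hat w)\le\tfrac1{32}\mu^2+2\big(\tilde x_i\cdot(\hat w-m^\circ)\big)^2 .$$

Substituting in (8), we obtain

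$$\frac{\mu^2}4\,\mathbb E\sum_iI_i\le\sum_i\mathbb E\big(\tilde x_i\cdot(\hat w-m^\circ)\big)^2+\sum_i\mathbb E|x_i\cdot m_n-t(z_i)|+\mathbb E\Big[\sum_iI_i\beta_ix_i\cdot(\hat w-m_n)\Big].$$

By Jensen's inequality, $\mathbb EI_i\ge\Pr(z_i\in W)^2$, so the left side is at least $c\gamma k$. We bound the three terms on the right.

- By Lemma 5.2, the first is at most $Ck(\mathcal E+k/n)$.
- For the second, reorder the examples so that $z_i$ directly follows $D^\circ$. Lemma 5.2 with $v=x_i$ bounds the sum by $Ck\sqrt{k/n}$.
- For the third, use the pseudoinverse if $\Gamma$ is singular. Given $(w^*,D^\circ)$, the vectors $I_i\beta_i\Gamma^{-1/2}x_i$ are i.i.d. Their second moment is at most $d$, and their mean has norm at most $1$. Cauchy–Schwarz bounds the term by $\sqrt{(kd+k^2)\mathcal E}$.

Dividing by $k$ gives

$$c\gamma\le\mathcal E+\sqrt{k/n}+\sqrt{\mathcal En/k}.$$

For small $c_0$, the middle term is at most half the left side. Since $n/k\le2/(c_0\gamma^2)$, we conclude that $\mathcal E\ge c\gamma^4$. ∎

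### 5.2 A Prior That Reacts to Confirmation

**Proposition 5.4.** *Suppose Assumption 1 holds and $d\chi\ge2L^2$. For each $j\le n$, there is a prior with $\frac12I\preceq\nabla^2V\preceq\frac32I$ such that*

$$\Pr\big(|U(D_j,x)|\ge c\chi^5\big)\ge c\chi^{5/2}.$$

*Proof.* **Step 1: directions correlated with many inputs.** Put $\epsilon=\sqrt{\chi/(2L)}$ and $\nu(x)=\Pr_{x'}(|x\cdot x'|\ge\epsilon)$. By (2), $\mathbb E\nu\ge\chi/(2d)$. By Markov's inequality, $\nu\le L/(d\epsilon^2)$.

Draw $N=\lceil d\epsilon^2/L\rceil\le2d\epsilon^2/L$ independent inputs $a_1,\dots,a_N$. Then

$$\Pr\Big(\max_l|a_l\cdot x|\ge\epsilon\Big)\ge\mathbb E\big[1-e^{-\nu d\epsilon^2/L}\big]\ge\frac{d\epsilon^2}{2L}\,\mathbb E\nu\ge\frac{\epsilon^4}2 .$$

Fix vectors $a_l$ for which this bound holds over $x$ alone. Let $K=32/\epsilon^4$, and let $\Pi$ project onto the eigenspaces of $\sum_la_la_l^\top$ with eigenvalue at most $K$. Since $\operatorname{tr}(I-\Pi)\le N/K$, Markov's inequality gives $\Pr(|(I-\Pi)x|>\epsilon/2)\le8/K$. So $\max_l|\Pi a_l\cdot x|\ge\epsilon/2$ with probability at least $\epsilon^4/4$.

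Let $S=(I+\sum_{i\le j}x_ix_i^\top)^{-1}$. Operator convexity of the inverse gives $\mathbb ES\succeq I/(1+L^2)$. Define

$$b_l=\frac{(\mathbb ES)^{-1}\Pi a_l}{1+L^2},\qquad\epsilon_1=\frac\epsilon{4(1+L^2)}.$$

Then $|b_l|\le1$ and $\sum_lb_lb_l^\top\preceq KI$. If $|\Pi a_l\cdot x|\ge\epsilon/2$, then $b_l^\top Sx\in[-1,1]$ has conditional mean at least $2\epsilon_1$ in absolute value. Hence

$$\Pr\Big(\max_l|b_l^\top Sx|\ge\epsilon_1\Big)\ge\epsilon_1\epsilon^4/4.\tag{9}$$

**Step 2: the priors.** Let $\alpha=c_1\epsilon_1^3$ for a small absolute constant $c_1$, and let $\tau=\alpha/K$. For phases $\theta_l$ that are multiples of a right angle, define

$$V_\theta(w)=\tfrac12|w|^2+\tau\sum_l\cos(b_l\cdot w+\theta_l).$$

Then $\|\nabla^2V_\theta-I\|\le\alpha\le1/2$.

Fix $D_j$, $x$, an index $l$ with $|b_l^\top Sx|\ge\epsilon_1$, and all phases except $\theta_l$. We claim that one of the four values of $\theta_l$ gives $|U(D_j,x)|\ge c\tau\epsilon_1^3$.

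Let $Q$ be the posterior when the $l$th cosine is deleted, and put $u=w-\mathbb E_Qw$. Its potential is a quadratic with Hessian $S^{-1}$ plus a function $\Psi$ with $\|\nabla^2\Psi\|\le\alpha$. For bounded smooth $F$, integration by parts and the Poincaré inequality give

$$\mathbb E_Q[(a\cdot u)F]-\mathbb E_Q[Sa\cdot\nabla F]=-\operatorname{Cov}_Q(Sa\cdot\nabla\Psi,F)=O(\alpha|a|\,\|F\|_\infty).\tag{10}$$

Thus $\phi(\lambda)=\mathbb E_Qe^{\mathrm i\lambda a\cdot u}$ satisfies $\phi'=-\lambda(a^\top Sa)\phi+O(\alpha|a|)$. Integrating gives

$$\mathbb E_Qe^{\mathrm ia\cdot u}=e^{-a^\top Sa/2}+O(\alpha|a|).\tag{11}$$

Put $t=x\cdot u$, $\xi=b_l\cdot u$ and $\omega(t)=te^{-t^2/2}$, and let

$$Z=\mathbb E_Q\Big[e^{\mathrm i\xi}\big(\omega(t)-t\,\mathbb E_Q\omega'(t)\big)\Big].$$

Apply (11) and Fourier inversion to the Schwartz functions $\omega$ and $\omega'$, and apply (10) to the linear term. Up to $O(\alpha)$, both $Z$ and $\mathbb E_Q\omega(t)$ can then be computed with $u\sim\mathcal N(0,S)$. In particular, $\mathbb E_Q\omega(t)=O(\alpha)$.

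Write $s=x^\top Sx$, $q=b_l^\top Sb_l$ and $\kappa=b_l^\top Sx$. Under the Gaussian law,

$$\mathbb E[e^{\mathrm i\xi}\omega(t)]=e^{-q/2}\,\mathbb E\,\omega(t+\mathrm i\kappa),\qquad\mathbb E\,\omega(t+a)=\frac{a\,e^{-a^2/(2+2s)}}{(1+s)^{3/2}}.$$

Consequently

$$Z=\frac{\mathrm i\kappa e^{-q/2}}{(1+s)^{3/2}}\Big(e^{\kappa^2/(2+2s)}-1\Big)+O(\alpha).$$

Since $s,q\in[0,1]$, we have $|Z|\ge\epsilon_1^3/20-O(\alpha)$.

Now restore the deleted term, and put $\vartheta=\theta_l+b_l\cdot\mathbb E_Qw$. Uniformly in $w$, the resulting posterior $Q_\theta$ has density

$$\frac{dQ_\theta}{dQ}=1-\tau\big(\cos(\xi+\vartheta)-\mathbb E_Q\cos(\xi+\vartheta)\big)+O(\tau^2).$$

Hence $\bar t:=\mathbb E_{Q_\theta}t=-\tau\,\mathbb E_Q[t\cos(\xi+\vartheta)]+O(\tau^2)$. Taylor's theorem and $\tau\le\alpha$ give

$$\mathbb E_{Q_\theta}\omega(t-\bar t)=\mathbb E_Q\omega(t)-\tau\operatorname{Re}(e^{\mathrm i\vartheta}Z)+O(\tau\alpha).$$

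The first term on the right does not depend on $\theta_l$. For some pair of opposite phases, the real parts have opposite signs and magnitude at least $|Z|/\sqrt2$. If $c_1$ is small, one of these phases makes the left side at least $c\tau\epsilon_1^3$ in absolute value. The claim follows because

$$U(D_j,x)=\frac{\mathbb E_{Q_\theta}\omega(t-\bar t)}{\mathbb E_{Q_\theta}e^{-(t-\bar t)^2/2}}$$

and the denominator is at most $1$.

**Step 3: choosing the phases.** Draw $\theta$ uniformly, and then draw a task from the prior with potential $V_\theta$. On the event in (9), choose $l$ as a function of the inputs alone.

Changing $\theta_l$ multiplies the normalized prior density by at most $e^{4\tau}$. The same bound therefore holds for the density of the labels given the inputs. So each value of $\theta_l$ has conditional probability at least $e^{-4\tau}/4$ given $D_j$, $x$ and the other phases. By (9) and the claim,

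$$\Pr\big(|U(D_j,x)|\ge c\tau\epsilon_1^3\big)\ge c\epsilon^5 .$$

Some fixed $\theta$ satisfies this bound. Finally, $\tau\epsilon_1^3\ge c\chi^5$ and $\epsilon^5\ge c\chi^{5/2}$. ∎

**Proof of Theorem 5.1.** Take $\mu=c\chi^5$ and $p=c\chi^{5/2}$ from Proposition 5.4, so that $\gamma\asymp\chi^{25}$. Suppose $d\ge C\chi^{-50}$ for a large constant $C$. Then $k\ge1$ and $d\chi\ge2L^2$. Apply Proposition 5.4 with $j=n-k$, followed by Proposition 5.3, to get $\mathcal E_\pi(\hat w)\ge c\chi^{100}$. If $d<C\chi^{-50}$, the asserted lower bound is nonpositive for small enough $c$. ∎

## 6 Examples

The table applies Corollary 3.2 as $d\to\infty$.

| Inputs | $\chi$ | Does a regularizer match LGD for every prior? |
|---|---|---|
| Uniform on the sphere | $3/(d+2)$ | Yes |
| Assumption 1 and $\mathbb E(v\cdot x)^4\le K(\mathbb E(v\cdot x)^2)^2$ for all $v$ | $\le KL^2/d$ | Yes, if $K=o(d)$ |
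| Uniform support of size $k$, independent entries $\pm k^{-1/2}$ | $k^{-2}+O(1/d)$ | If and only if $k\to\infty$ |
| Uniform on the spheres of $d/r$ orthogonal $r$-dimensional subspaces | $3/(r+2)$ | If and only if $r\to\infty$ |
| Uniform one-hot vectors | $1$ | No |
| Normalized Fourier features of a uniform point on the circle | $\Theta(1)$ | No |

For sparse inputs, let $J$ be the size of the common support of $x$ and $x'$. Then $\mathbb E(x\cdot x')^4=k^{-4}\,\mathbb E[J+3J(J-1)]$, where $\mathbb EJ=k^2/d$ and $\mathbb EJ(J-1)\le k^4/d^2$.

For Fourier features, take $d=2k$ and $x=k^{-1/2}(\cos j\theta,\sin j\theta)_{j\le k}$. Then $x\cdot x'\ge1/2$ whenever the two angles are within $1/k$ of each other.

## 7 Discussion and Future Work

In high-dimensional linear regression with well-conditioned log-concave priors, the statistical advantage of LGD over tuned regularization is governed by whether inputs have correlated neighbors in the training set. A posterior whose mean differs from its mode is not enough to create this advantage. For dense features with bounded kurtosis, the regularizer $\bar R$ corrects the difference. For one-hot features or Fourier features on the circle, there are priors for which no regularizer does.

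The results have several limits. The exponents in Theorem 3.1 are far apart, and we have not tried to optimize them. The function $\bar R$ is shared by all tasks, but evaluating it from the prior may be expensive, and our iteration count does not include that cost. The lower bound concerns global minimizers, so it does not cover early stopping or local minima of nonconvex objectives.

It remains open whether $\chi\to0$ also suffices for multi-modal priors, and for classification when the training loss may be tuned. Another open direction is to find the corresponding criterion when $d\gg n$ or when the input covariance has a power-law spectrum.
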